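\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\FP}{\mathring{\mathcal{F}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\cl}{cl}

\title{Exact computation of the conjunctive and disjunctive decompositions of D-S Theory in output-quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dempster-Shafer Theory (DST), several fusion rules act on the conjunctive decomposition of a non-dogmatic mass function. Chaveroche, Davoine and Cherfaoui showed that its non-trivial weights lie on \textit{focal points}, the intersections of focal sets, and computed them at a cost quadratic in the number of focal points. Many focal points may carry a trivial weight, however, so this does not relate the cost to the size of the decomposition. We prove a converse to their theorem: with $s$ focal sets and $t$ non-trivial weights, the number $p$ of focal points is at most $t^{O(\log s\,\log\log s)}$. No genericity of the masses is assumed, and the exponent is optimal up to a factor $O((\log\log s)^2)$. We also compute the decomposition on a frame of $n$ states in time $O(n\min(n,s)\,p)$, search for the focal points included, with arithmetic operations at unit cost. In this model, the decomposition and its inverse therefore take time quasi-polynomial in the size of the input and the output. The same holds for the disjunctive decomposition of a subnormal mass function.
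\end{abstract}

\section{Introduction}

Dempster-Shafer Theory (DST) \cite{shafer} describes uncertain evidence about a finite set $\Omega$ of states by a mass function, which distributes one unit of belief among subsets of $\Omega$. The conjunctive decomposition \cite{smets} rewrites this evidence as a combination of elementary pieces, each given by a subset and a weight. The Cautious rule fuses possibly dependent sources through these weights, and the Bold rule does so through their disjunctive counterparts \cite{denoeux}.

Four numbers govern the cost of this change of representation: the number $n$ of states, the number $s$ of focal sets (the input), the number $t$ of sets with a non-trivial weight (the output), and the number $p$ of intersections of focal sets, called \textit{focal points}.

The \textit{powerset based} approach uses the Fast M\"obius Transform (FMT) \cite{kennes}, which takes $O(n2^n)$ operations whatever the evidence.

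The \textit{evidence based} approach to the general decomposition is due to Chaveroche, Davoine and Cherfaoui \cite{source}. They proved that only focal points can have a non-trivial weight, so that $t\le p$. They list the focal points with $O(sp)$ set operations and obtain the weights with $O(p^2)$ further operations. They later developed faster transforms and a general theory of focal points \cite{emt,journal}. Once the lattice of focal points and its joins are known, the circuits of Bj\"orklund et al.\ \cite{bhkknp} give the weights in $O(np)$ arithmetic operations. Other bounds apply to semimodular lattices \cite{kkw} and to posets of small width \cite{psp}. As for building the lattice, the general bounds that we know of, such as those of \cite{source,nr}, are at least of order $nsp$ when a set operation costs $n$.

All these evidence based bounds are at least $p$, which is the size of neither the input nor the output. It can be exponential in $s$, and weights of focal points can cancel exactly. Such cancellations do occur when a mass function results from combining independent sources. The cited results thus leave open that a short input with a short decomposition takes exponential time.

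Sparse interpolation does not settle this question. Sparse M\"obius transforms recover a set function from few values under assumptions such as the absence of cancellations \cite{wendler} or a bound on the degree \cite{erginbas}. If an upper bound $t_0$ on $t$ is promised, the argument of Roth and Benedek \cite{rb} recovers the weights from $n^{O(\log t_0)}$ commonalities, but it does not verify the promise.

Here we strengthen both parts of the result of \cite{source}. First, for every non-dogmatic mass function with $s\ge2$, we prove that
\[
t\ \le\ p\ \le\ t^{\,512\,(\log s)(5+\log\log s)},
\]
where logarithms are in base $2$ (Theorem \ref{thm:main}). The exponent cannot be lowered below $\log s/(2\log\log s)$ in general (Example \ref{ex:sharp}). Second, we compute the focal points and the weights in total time $O(n\min(n,s)\,p)$ with unit-cost arithmetic (Theorem \ref{thm:algo}). This improves on $O(nsp)$ when focal sets outnumber states. Together, these give a running time quasi-polynomial in $n+s+t$, without any prior knowledge of $t$.

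The proof of the first result borrows two techniques from number theory. One is to count the zeros of an auxiliary exponential sum, as in the method of Gelfond and Schneider. The other is to bound a determinant from both sides, as done by Laurent and by Bombieri and Pila. See \cite{waldschmidt,bp}. The second result uses the recurrence of \cite{bhkknp} to build the lattice itself.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:conj} proves both results for the conjunctive decomposition, and Section \ref{sec:disj} carries them over to the disjunctive one. Section \ref{sec:concl} states what remains open.

\section{Preliminary definitions}\label{sec:prelim}

Throughout, $\Omega=\{1,\dots,n\}$, $\log$ is the logarithm in base $2$, and an empty intersection equals $\Omega$. In running times, an exact arithmetic operation or comparison on reals costs one unit, as does an operation on indices. Reading or intersecting subsets of $\Omega$ costs $O(n)$.

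\subsection{Representations of evidence}

\begin{definition}[\textit{Mass and commonality functions}]
A mass function is a map $m:2^\Omega\to[0,1]$ whose values sum to $1$. Its focal sets form the family $\F=\{F: m(F)>0\}$. It is \textit{non-dogmatic} if $\Omega\in\F$. Its commonality function is $q(X)=\sum_{F\supseteq X}m(F)$.
\end{definition}

Until Section \ref{sec:disj}, $m$ is non-dogmatic. Then $q$ is positive, and $X\subseteq Y$ implies $q(X)\ge q(Y)$.

\begin{definition}[\textit{Conjunctive weights}]
The weight function is the unique $w:2^\Omega\to(0,\infty)$ such that
\begin{equation}\label{eq:w}
q(X)=\prod_{W\supseteq X}w(W)^{-1}\qquad\text{for all }X\subseteq\Omega .
\end{equation}
Let $\W=\{\Omega\}\cup\{W:w(W)\ne1\}$. To compute the conjunctive decomposition is to list the members of $\W$ with their weights.
\end{definition}

For $I\subseteq\Omega$, let $\zeta_I(X)$ be $1$ if $X\subseteq I$ and $0$ otherwise. These functions form a basis of the real functions on $2^\Omega$. They satisfy $\zeta_\Omega=1$, $\zeta_I\zeta_J=\zeta_{I\cap J}$ and $\zeta_I(X\cup Y)=\zeta_I(X)\zeta_I(Y)$. In this basis,
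\begin{equation}\label{eq:basis}
q=\sum_{F\in\F}m(F)\,\zeta_F,\qquad \ln q=-\sum_{W\in\W}\ln w(W)\,\zeta_W .
\end{equation}

\subsection{Focal points}

\begin{definition}[\textit{Focal point} \cite{source}]
A focal point is an intersection of focal sets. The family of focal points is denoted by $\FP$.
\end{definition}

\begin{property}[\textit{Sufficiency of focal points} \cite{source}]\label{prop:suff}
We have $\W\subseteq\FP$.
\end{property}

\begin{remark}
By (\ref{eq:w}), $q=\prod_{W\in\W}\bigl(1+(w(W)^{-1}-1)\zeta_W\bigr)$. Expanding this product shows that each focal set is an intersection of members of $\W$. So $\FP$ is also the family of intersections of members of $\W$ (see also \cite{journal}). By itself, this gives only $|\FP|\le2^{|\W|}$.
\end{remark}

We write
\[
s=|\F|,\quad t=|\W|,\quad p=|\FP|,\qquad \sigma=\log s,\quad\tau=\log t,\quad D=\sigma\tau .
\]
We exclude the vacuous case $s=1$. Then $q$ is not constant, so $t\ge2$ and $\sigma,\tau\ge1$.

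\section{Output-sensitive computation of the conjunctive decomposition}\label{sec:conj}

To count the focal points, we describe each of them by a few choices. Given $A\in\FP$, we start from a focal set containing $A$ and descend through smaller supersets $H$ of $A$, until $q(A)\le\frac54q(H)$. Subsection \ref{ss:near} shows that few focal points $A$ are then compatible with $H$. Subsection \ref{ss:descent} shows that each step of the descent can be chosen from a short list. Subsection \ref{ss:count} combines the two, and Subsection \ref{ss:algo} gives the algorithm.

\subsection{Focal points of nearly equal commonality}\label{ss:near}

\begin{definition}[\textit{Short intersections}]
For a real $K>0$, let
\[
\alpha=\bigl\lceil\sqrt{K\tau/\sigma}\,\bigr\rceil,\qquad \beta=\bigl\lceil\sqrt{K\sigma/\tau}\,\bigr\rceil .
\]
We denote by $\I_K$ the family of intersections of $\alpha-1$ members of $\F$ and $\beta-1$ members of $\W$, with repetitions allowed.
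\end{definition}

\begin{lemma}[\textit{Mixed powers}]\label{lem:mixed}
We have $\alpha\beta\ge K$ and $|\I_K|\le2^{2\sqrt{KD}}$. Moreover, let $u$ be a positive constant multiple of $q$. For all integers $0\le a<\alpha$ and $0\le b<\beta$, the function $u^a(\ln u)^b$ is a linear combination of the $\zeta_I$ with $I\in\I_K$.
\end{lemma}

\begin{proof}
The first inequality is immediate. The second follows from $|\I_K|\le s^{\alpha-1}t^{\beta-1}$, since $(\alpha-1)\sigma$ and $(\beta-1)\tau$ are both at most $\sqrt{KD}$. For the last claim, expand the product using (\ref{eq:basis}). As $\Omega$ belongs to $\F$ and to $\W$, the constant $\ln u-\ln q$ is absorbed in the term $\zeta_\Omega$, and shorter intersections can be padded with $\Omega$.
\end{proof}

\begin{lemma}[\textit{Last step}]\label{lem:last}
Let $k=\lfloor\log p\rfloor$. If $A\in\FP$, $A\subseteq H\subseteq\Omega$ and $q(A)\le\frac54q(H)$, then $A=H\cap I$ for some $I\in\I_{6k}$.
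\end{lemma}

\begin{proof}
For a function $\varphi$ on $2^\Omega$, let
\[
\Lambda(\varphi)=\sum_{A\subseteq X\subseteq H}(-1)^{|X\setminus A|}\varphi(X).
\]
Then $\Lambda(\zeta_I)$ is $1$ if $H\cap I=A$ and $0$ otherwise. Put $u=q/q(H)$ and consider the entire function $\psi(z)=\Lambda(u^z)$. We first show that it has at most $5k$ zeros in $[0,2k]$.

Let $\mathcal G$ be the family of focal sets that contain $A$ but not $H$. For $A\subseteq X\subseteq H$,
\[
u(X)-1=\sum_{F\in\mathcal G}\frac{m(F)}{q(H)}\,\zeta_F(X).
\]
The coefficients are positive and sum to $u(A)-1\le\frac14$. The binomial series therefore gives
\[
\psi(z)=\sum_{j\ge0}\binom zj c_j,\qquad c_j=\Lambda\bigl((u-1)^j\bigr).
\]
Call $(F_1,\dots,F_j)\in\mathcal G^j$ \textit{exact} if $H\cap F_1\cap\dots\cap F_j=A$. Then $c_j$ is the sum of $\prod_i\bigl(m(F_i)/q(H)\bigr)$ over the exact $j$-tuples. In particular, $c_j\ge0$.

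Every exact tuple has an exact subtuple of length at most $k$. Indeed, take a minimal exact subtuple, of length $i$. If two different sets of its positions gave the same intersection of focal sets, a position lying in only one of them could be deleted. So it generates $2^i$ distinct focal points, and $i\le k$.

Since $A$ is the intersection of its focal supersets, an exact tuple exists. Hence $c=\max_{j\le k}c_j$ is positive, and
\[
\psi(k)=\sum_{j\le k}\binom kjc_j\ge c .
\]
For $j\ge k$, every exact $j$-tuple has $k$ positions that form an exact tuple. Summing over these positions and over the remaining entries gives
\[
c_j\le\binom jk c_k\,4^{-(j-k)}\le c\,4^k2^{-j}.
\]
The bound $c_j\le c\,4^k2^{-j}$ also holds for $j<k$. Consequently,
\[
|\psi(z)|\le c\,4^k\sum_{j\ge0}\frac{|z|(|z|+1)\cdots(|z|+j-1)}{j!}\,2^{-j}=c\,4^k\,2^{|z|}.
\]
On the circle $|z-k|=2k$ we thus have $|\psi(z)|\le2^{5k}\psi(k)$. By Jensen's formula, $\psi$ has at most $5k$ zeros in the disc $|z-k|\le k$, counted with multiplicity.

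Now suppose that no $I\in\I_{6k}$ satisfies $H\cap I=A$. With $\alpha,\beta$ defined from $K=6k$, Lemma \ref{lem:mixed} gives
\[
\psi^{(b)}(a)=\Lambda\bigl(u^a(\ln u)^b\bigr)=0\qquad(0\le a<\alpha,\ 0\le b<\beta).
\]
As $\psi(k)\ne0$, we have $\alpha\le k$. So the disc contains at least $\alpha\beta\ge6k$ zeros. Since $k\ge1$, this is a contradiction.
\end{proof}

\subsection{Descent towards a focal point}\label{ss:descent}

\begin{definition}[\textit{Successors}]
For $H\subseteq\Omega$ and an integer $h\ge1$, let $m_H^h$ be the conjunctive fusion of $h$ copies of $m$, conditioned on $H$:
\[
m_H^h(B)=\sum_{\substack{F_1,\dots,F_h\in\F\\H\cap F_1\cap\dots\cap F_h=B}}m(F_1)\cdots m(F_h).
\]
It is nonnegative and satisfies
\begin{equation}\label{eq:power}
q(X)^h=\sum_{X\subseteq B\subseteq H}m_H^h(B)\qquad\text{for all }X\subseteq H .
\end{equation}
For a real $x>0$, the family of successors of $H$ is
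\[
\Sc(H,h,x)=\bigl\{B\subseteq H:\ q(B)^h\le2^{2x}q(H)^h\ \text{ and }\ m_H^h(B)\ge2^{-x}q(H)^h\bigr\}.
\]
\end{definition}

From now on, let $\ell=512D$.

\begin{lemma}[\textit{Number of successors}]\label{lem:few}
If $x\ge\ell$, then $|\Sc(H,h,x)|\le2^{x/2}$ for all $H$ and $h$.
\end{lemma}

\begin{proof}
Define $\alpha,\beta$ from $K=8x$, and let $N=\alpha\beta\ge8x$ and $\rho=|\I_{8x}|\ge1$. By Lemma \ref{lem:mixed}, $\rho\le2^{2\sqrt{8xD}}\le2^{x/4}$, so $2\rho\le2^{x/2}$. If the lemma fails, we can pick a family $\mathcal T\subseteq\Sc(H,h,x)$ of exactly $2\rho$ sets. Put $u=q/q(H)$ and consider the matrix
\[
G=\bigl(u(X\cup Y)^h\bigr)_{X,Y\in\mathcal T}.
\]
Its entries lie in $[1,2^{2x}]$, because $X\subseteq X\cup Y\subseteq H$.

\textit{Lower bound on $\det G$.} We use the factorization of Lindstr\"om and Wilf \cite{lindstrom,wilf}. Let $z_B$ be the column vector $(\zeta_B(X))_{X\in\mathcal T}$, and let $Z$ be the matrix with columns $z_B$ for $B\in\mathcal T$. By (\ref{eq:power}),
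\[
G=\sum_{B\subseteq H}\frac{m_H^h(B)}{q(H)^h}\,z_Bz_B^{\mathsf T}\ \succeq\ 2^{-x}ZZ^{\mathsf T}
\]
in the positive semidefinite order. When $\mathcal T$ is sorted by cardinality, $Z$ is triangular with unit diagonal. Hence $\det G\ge2^{-2\rho x}$.

\textit{Upper bound on $\det G$.} Let $0\le y\le(2x\ln2)/h$. Take the Hermite interpolation polynomial of $z\mapsto e^{yz}$ at the nodes $0,\dots,\alpha-1$, each of multiplicity $\beta$. Its value at $z=h$ has the form
\[
P(y)=\sum_{a<\alpha}\sum_{b<\beta}\gamma_{a,b}\,e^{ay}y^b,
\]
where the reals $\gamma_{a,b}$ do not depend on $y$. If $h<\alpha$, then $h$ is a node and $P(y)=e^{hy}$. Otherwise, the remainder formula gives some $\xi\in[0,h]$ such that
\[
|e^{hy}-P(y)|=\frac{y^Ne^{\xi y}}{N!}\prod_{a<\alpha}(h-a)^\beta
\le2^{2x}\Bigl(\frac{e\,hy}{N}\Bigr)^N\le2^{2x-N}\le2^{-6x}.
\]
Here we used $N!\ge(N/e)^N$ and $e\,hy\le(2e\ln2)x<4x\le N/2$.

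Apply this with $y=\ln u(X\cup Y)$. By Lemma \ref{lem:mixed}, $P(\ln u)$ is a linear combination of $\rho$ functions $\zeta_I$. Each matrix $(\zeta_I(X\cup Y))_{X,Y}$ has rank at most one. So $G$ differs from a matrix of rank at most $\rho$ by at most $2^{-6x}$ in each entry. Its $\rho$ smallest singular values are therefore at most $2\rho\,2^{-6x}$, and the other $\rho$ are at most $2\rho\,2^{2x}$. Thus $\det G\le(2\rho)^{2\rho}2^{-4\rho x}$.

The two bounds give $2\rho\ge2^x$, which contradicts $2\rho\le2^{x/2}$.
\end{proof}

\begin{lemma}[\textit{Descent step}]\label{lem:step}
Let $A\subseteq H\subseteq\Omega$ and let $h\ge1$ be an integer such that $q(A)^h\le2^{2\ell}q(H)^h$. Then some $B\in\Sc(H,h,\ell)$ satisfies $A\subseteq B$ and $q(A)^{2h}\le2^{2\ell}q(B)^{2h}$.
\end{lemma}

\begin{proof}
By (\ref{eq:power}), $\pi(B)=m_H^h(B)/q(A)^h$ is a probability distribution on the sets $B$ with $A\subseteq B\subseteq H$. These sets satisfy $q(H)\le q(B)\le q(A)$. So, for $x\ge\ell$, any of them with $\pi(B)\ge2^{-x}$ belongs to $\Sc(H,h,x)$.

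Suppose that $\pi(B)<2^{-\ell}$ for all $B$. Group the sets of positive probability by the integer $i\ge1$ such that $2^{-\ell-i}\le\pi(B)<2^{-\ell-i+1}$. Lemma \ref{lem:few} then gives
\[
1\le\sum_{i\ge1}2^{(\ell+i)/2}\,2^{-\ell-i+1}<5\cdot2^{-\ell/2},
\]
which is false. So some $B$ has $\pi(B)\ge2^{-\ell}$. It belongs to $\Sc(H,h,\ell)$, and (\ref{eq:power}) gives $q(B)^h\ge m_H^h(B)\ge2^{-\ell}q(A)^h$. Squaring proves the claim.
\end{proof}

\subsection{Number of focal points}\label{ss:count}

\begin{theorem}[\textit{Converse to the sufficiency of focal points}]\label{thm:main}
For every non-dogmatic mass function with $s\ge2$ focal sets,
\[
t\ \le\ p\ \le\ t^{\,512\,(\log s)(5+\log\log s)} .
\]
\end{theorem}

\begin{proof}
The first inequality is Property \ref{prop:suff}. For the second, let $h_j=2^j\lceil\ell/\sigma\rceil$ and $J=\lceil\log\sigma\rceil+3$. Define
\[
\Hc_0=\F,\qquad\Hc_{j+1}=\bigcup_{H\in\Hc_j}\Sc(H,h_j,\ell).
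\]
By Lemma \ref{lem:few}, $|\Hc_J|\le s\,2^{J\ell/2}$.

Let $A\in\FP$. We claim that for every $j$ there is $H_j\in\Hc_j$ with
\[
A\subseteq H_j\qquad\text{and}\qquad q(A)^{h_j}\le2^{2\ell}q(H_j)^{h_j}.
\]
For $j=0$, take a focal superset $H_0$ of $A$ of largest mass. Then $q(A)\le s\,m(H_0)\le2^\sigma q(H_0)$, and $\sigma h_0\le\ell+\sigma\le2\ell$. Lemma \ref{lem:step} gives the step from $j$ to $j+1$.

Since $h_J\ge8\ell$, we obtain $q(A)\le2^{1/4}q(H_J)<\frac54q(H_J)$. By Lemma \ref{lem:last}, $A=H_J\cap I$ for some $I\in\I_{6k}$, where $k=\lfloor\log p\rfloor$. The families $\Hc_J$ and $\I_{6k}$ do not depend on $A$, so $p\le|\Hc_J|\,|\I_{6k}|$. Therefore
\[
\log p\le\sigma+256JD+2\sqrt{6D\log p}\le\sigma+256JD+\tfrac12\log p+12D .
\]
With $\sigma\le D$ and $J\le\log\sigma+4$, this gives
\[
\log p\le(512J+26)D\le512\,\sigma\tau\,(5+\log\sigma).\qedhere
\]
\end{proof}

\begin{example}[\textit{Independent blocks}]\label{ex:sharp}
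Let $2\le d\le r\le2^d$ be integers, and split a frame of $n=rd$ states into blocks $B_1,\dots,B_r$ of size $d$. Give equal masses to the sets that omit at most one state from each block. Then $s=(d+1)^r$. Every subset of $\Omega$ is a focal point, so $p=2^{rd}$. The commonality function is
\[
q(X)=\prod_{i=1}^r\frac{1+|B_i\setminus X|}{d+1}.
\]
Let $\delta_j$ be the $j$-th forward difference of $y\mapsto\ln(1+y)$ at $0$. Newton's formula gives
\[
\ln(1+|B_i\setminus X|)=\sum_{\emptyset\ne T\subseteq B_i}\delta_{|T|}\,\zeta_{\Omega\setminus T}(X).
\]
For $j\ge1$ we have $\delta_j\ne0$, since the $j$-th derivative has no zero. Hence $t=1+r(2^d-1)\le4^d$. Also $\log s=r\log(d+1)\ge d+1$, so $r\ge\log s/\log\log s$. It follows that
\[
p\ge t^{\,r/2}\ge t^{\,\log s/(2\log\log s)} .
\]
The exponent in Theorem \ref{thm:main} is thus optimal up to a factor $O((\log\log s)^2)$. For $r=d$, we have $p=2^{d^2}$ while $n+s+t=2^{O(d\log d)}$. No method that lists all focal points can therefore be polynomial in the input and the output.
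\end{example}

\begin{example}[\textit{Signed masses}]
The theorem needs $m\ge0$. Take the states $1,\dots,d$ and one further state $\omega_c$ for each $c\in\{0,1\}^d$. Write $x_\omega=\zeta_{\Omega\setminus\{\omega\}}$, and consider the address function
\[
\varphi=\sum_{c}x_{\omega_c}\prod_{i:\,c_i=1}x_i\prod_{i:\,c_i=0}(1-x_i).
\]
It takes its values in $\{0,1\}$ and has $3^d$ monomials. For $q=(1+\varphi)/2$ we have $\ln q=(\varphi-1)\ln2$, so both expansions in (\ref{eq:basis}) have $3^d+1$ terms. Yet all the monomials $x_{\omega_c}x_1\cdots x_d$ occur, and their sets generate $2^{2^d}$ intersections.
\end{example}

\subsection{Computation of the focal points and of the weight function}\label{ss:algo}

We add the states one at a time. Let $\Omega_i=\{1,\dots,i\}$, and call $X\cap\Omega_i$ the \textit{trace} of $X$ on $\Omega_i$. For $Y\subseteq\Omega_i$, let
\[
\cl_i(Y)=\Omega_i\cap\bigcap_{F\in\F,\ F\supseteq Y}F .
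\]
The sets $Y$ and $\cl_i(Y)$ have the same focal supersets. The fixed points of $\cl_i$ are the traces of the focal points. They form a family $\Lc_i$ with $|\Lc_i|\le\min(p,2^i)$ and $\Lc_n=\FP$. For $X\in\Lc_i$ and $j\le i$, let $X\vee j=\cl_i(X\cup\{j\})$. This is the least member of $\Lc_i$ that contains $X$ and $j$.

\begin{definition}[\textit{Table}]
The table of $\Lc_i$ stores each $X\in\Lc_i$ as a bit string. For every $j\le i$, it also stores the index of $X\vee j$ in $\Lc_i$ and the index of $X\cap\Omega_j$ in $\Lc_j$.
\end{definition}

The next lemma is due to Bj\"orklund et al. We recall its proof to show that the table suffices to run it.

\begin{lemma}[\textit{Transforms from a table} \cite{bhkknp}]\label{lem:zeta}
Let $\varphi$ map $\Lc_i$ to an abelian group. Given the table of $\Lc_i$, the sums $\sum_{Y\in\Lc_i,\,Y\supseteq X}\varphi(Y)$ for all $X\in\Lc_i$ are computed with $O((i+1)|\Lc_i|)$ group and index operations. The same cost suffices to recover $\varphi$ from them.
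\end{lemma}

\begin{proof}
Let $\varphi_j(X)$ be the sum restricted to the sets $Y$ with the same trace as $X$ on $\Omega_j$. Then $\varphi_i=\varphi$, and $\varphi_0$ is the full sum. If $j\notin X$, and $X\vee j$ and $X$ have the same trace on $\Omega_{j-1}$, then separating the sets $Y$ that contain $j$ gives
\[
\varphi_{j-1}(X)=\varphi_j(X)+\varphi_j(X\vee j).
\]
In all other cases $\varphi_{j-1}(X)=\varphi_j(X)$. The table decides between these cases in constant time. Each round can be undone, because $\varphi_{j-1}(X\vee j)=\varphi_j(X\vee j)$.
\end{proof}

\begin{lemma}[\textit{Adding a state}]\label{lem:add}
Let $i<n$. From the table of $\Lc_i$ and the indices of the traces of the focal sets on $\Omega_i$, the same data for $i+1$ are computed in time $O((i+1)|\Lc_i|+s)$.
\end{lemma}

\begin{proof}
Let $\omega=i+1$. For $X\in\Lc_i$, let $N_1(X)$ be the number of focal supersets of $X$ that contain $\omega$, and $N_0(X)$ the number of those that do not. Count the focal sets of each kind with each given trace, and apply Lemma \ref{lem:zeta} twice. This yields $N_0$ and $N_1$.

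Let $c(X)=\Omega_i\cap\cl_{i+1}(X\cup\{\omega\})$, which belongs to $\Lc_i$. A state $j\le i$ lies in $c(X)$ exactly when every focal superset of $X\cup\{\omega\}$ contains $j$. Hence
\[
c(X)=\{j\le i:\ N_1(X\vee j)=N_1(X)\}.
\]
The index of $c(X)$ is found by joining these states to $X$ one after another, with at most $i$ lookups.

Now let $Y\subseteq\Omega_{i+1}$ and $X=\cl_i(Y\cap\Omega_i)$. The focal supersets of $Y$ are those of $X$ if $\omega\notin Y$, and those of $X\cup\{\omega\}$ if $\omega\in Y$. These two families coincide when $N_0(X)=0$. Therefore
\[
\cl_{i+1}(Y)=\begin{cases}X&\text{if }\omega\notin Y\text{ and }N_0(X)>0,\\c(X)\cup\{\omega\}&\text{otherwise.}\end{cases}
\]
So $\Lc_{i+1}$ consists of the sets $X$ with $N_0(X)>0$ and the sets $X\cup\{\omega\}$ with $c(X)=X$, where $X\in\Lc_i$. Create them, link each $X$ to its one or two extensions, and copy its bit string and trace indices to them.

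The displayed formula then gives each join in $\Lc_{i+1}$ in constant time, because the required value of $\cl_i$ is a trace or an entry of the old table. The trace of each focal set is updated by following one link.
\end{proof}

\begin{theorem}[\textit{Computation linear in the number of focal points}]\label{thm:algo}
From the focal sets and masses of a non-dogmatic mass function, its focal points and conjunctive decomposition are computed deterministically in time $O(n\min(n,s)\,p)$. From the decomposition, the mass function is recovered in time $O(n\min(n,t)\,p)$.
\end{theorem}

\begin{proof}
We first build the table of $\FP$. If $s\ge n$, start from $\Lc_0=\{\emptyset\}$ and apply Lemma \ref{lem:add} $n$ times. Since $s\le p$, this takes time $O(n^2p)$.

If $s<n$, use the standard method. List $\FP$ as in \cite{source}, by intersecting each set found with every focal set. Store the sets in a binary trie, whose nodes index their traces. Store in a second trie the $s$-bit vector of focal supersets of each focal point. The vector of $X\vee j$ is obtained from that of $X$ by keeping the focal sets that contain $j$, so each join is located in time $O(s)$. The total is $O(nsp)$.

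Lemma \ref{lem:zeta} in the additive group of reals now gives $q$ on $\FP$. By Property \ref{prop:suff}, the product in (\ref{eq:w}) can be restricted to $\FP$. The inverse transform in the multiplicative group of positive reals therefore gives $w^{-1}$ on $\FP$. Both transforms take time $O(np)$.

Conversely, $\W$ contains $\Omega$ and generates $\FP$ by intersection. So the table can be built from $\W$ in place of $\F$, and the two transforms are then reversed.
\end{proof}

\begin{remark}
It is pointed out in \cite{source} that finding the focal points may cost much more than the FMT. This does not happen with Lemma \ref{lem:add}: as $|\Lc_i|\le2^i$, its $n$ applications also take time $O(n2^n)$.
\end{remark}

\begin{corollary}[\textit{Output-sensitive computation}]\label{cor:out}
For every non-dogmatic mass function with $s\ge2$, the conjunctive decomposition is computed from the masses, and the masses from the decomposition, in time
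\[
O\bigl(n^2\,t^{\,512\,(\log s)(5+\log\log s)}\bigr).
\]
Neither algorithm needs the size of its output in advance.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:algo}.
\end{proof}

\section{Transposition to the disjunctive decomposition}\label{sec:disj}

\subsection{Dual notions}

Let $m$ now be \textit{subnormal}, that is, $m(\emptyset)>0$. Its implicability function $b$ and its disjunctive weight function $v$ \cite{denoeux} are defined by
\[
b(X)=\sum_{F\subseteq X}m(F)=\prod_{V\subseteq X}v(V)^{-1}\qquad\text{for all }X\subseteq\Omega.
\]
The \textit{dual focal points} \cite{source} are the unions of focal sets. Let $\bar p$ be their number, and let $\bar t$ be the size of $\{\emptyset\}\cup\{V:v(V)\ne1\}$.

\subsection{Number of dual focal points and computation of $v$}

\begin{corollary}[\textit{Dual bounds}]
For every subnormal mass function with $s\ge2$ focal sets,
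\[
\bar t\ \le\ \bar p\ \le\ \bar t^{\;512\,(\log s)(5+\log\log s)} .
\]
Its disjunctive decomposition is computed in time $O(n\min(n,s)\,\bar p)$ and inverted in time $O(n\min(n,\bar t\,)\,\bar p)$.
\end{corollary}

\begin{proof}
The mass function $m'(X)=m(\Omega\setminus X)$ is non-dogmatic. Its commonalities are $b(\Omega\setminus X)$, so its conjunctive weights are $v(\Omega\setminus X)$. Its focal points are the complements of the dual focal points of $m$. Apply Theorems \ref{thm:main} and \ref{thm:algo} to $m'$.
\end{proof}

Taking complements in Example \ref{ex:sharp} gives the same lower bound on the exponent.

\section{Conclusion and perspectives}\label{sec:concl}

Focal points were known to be sufficient for the conjunctive decomposition. We have shown that their number is also at most quasi-polynomial in the numbers of focal sets and non-trivial weights, whatever cancellations occur. They can be listed and weighted in amortized time $O(n^2)$ each. The transformations needed by the Cautious and Bold rules thus take time quasi-polynomial in the size of the representations that they read and write.

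These running times count arithmetic operations at unit cost and do not address numerical precision. The constant $512$ has not been optimized, and the interest of Theorem \ref{thm:main} is asymptotic.

Two questions remain. The best exponent in Theorem \ref{thm:main} lies between the orders $\log s/\log\log s$ and $\log s\,\log\log s$, and we have not determined it. We also do not know whether the decomposition can be computed in time polynomial in $n+s+t$. By Example \ref{ex:sharp}, such an algorithm would have to avoid listing the focal points.

\end{document}
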